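# Tight Rounding Bounds for Sparse Policy Deployment in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized policy update may have to be deployed as a deterministic change to at most $k$ of $d$ editable states. Peng bounded the resulting loss by a slope term plus a multiple of the largest exchange curvature, and asked for the best dimension constant. We remove the slope term and show that the best coefficient is $k(d-k)/(4d)$, for every budget and discount. We then determine the worst-case loss without reference to curvature or dimension. For rewards in $[0,1]$ and horizon $H=1/(1-\gamma)\ge2$, it is

$$\Theta\big(\min\{H,\ \sigma H^{3/2}+H^2/k\}\big),$$

where $\sigma$ measures how much an edit changes the number of returns to its own state. A deterministic algorithm attains the upper bound, and explicit families match it throughout the parameter range.

## 1 Introduction

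A policy optimizer can make a partial change at every state, whereas an operator may be limited to a few complete changes. This paper determines the price of that restriction.

Take a finite discounted Markov decision process in which each of $d$ rows offers a baseline action and a proposed action. Let $J(x)$ be the return when row $i$ uses its proposal with probability $x_i$ at each visit. With $|x|=\sum_i x_i$, put

$$\mathcal C_k=\{x\in[0,1]^d:|x|\le k\},\qquad \mathcal C_k^{\rm bin}=\mathcal C_k\cap\{0,1\}^d,\qquad \operatorname{Gap}=\max_{\mathcal C_k}J-\max_{\mathcal C_k^{\rm bin}}J .$$

Peng [1, Theorem 3.3] rounds any $x\in\mathcal C_k$ to $y\in\mathcal C_k^{\rm bin}$ with

$$J(x)-J(y)\le\widehat\tau+\frac{k'(d-k')}{4d}\,\widehat\beta,\qquad k'=\min\{k,\lfloor d/2\rfloor\}.\tag{1}$$

Here $\widehat\tau$ and $\widehat\beta$ are Bellman upper bounds on the largest negative slope $\tau$ and the largest negative exchange curvature $\beta$. To our knowledge, (1) is the best previous uniform guarantee. It can be of order $H^3$ even when all returns lie in $[0,H]$.

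### 1.1 Illustrative examples

Two mechanisms create a gap. Both examples have an absorbing goal with reward one and an absorbing sink. All rewards outside the goal are zero.

**Revisits.** Start uniformly on the $d$ editable states and fix $0<\theta\le\gamma$. The proposal leads to the goal. The baseline stays put with probability $\theta/\gamma$ and otherwise leads to the sink. Then

$$J(x)=\frac{\gamma H}{d}\sum_i\chi(x_i),\qquad \chi(t)=\frac{t}{1-\theta(1-t)}\ge t+\theta t(1-t).\tag{2}$$

A fractional row benefits from drawing its action again at each visit. Peng's example is the case $\theta=\gamma$, $d=2k$, with an added dummy row.

**Indivisibility.** Arrange $d=k+1$ editable states on a path to the goal. Proposals advance and baselines lead to the sink, so $J(x)=\gamma^dH\prod_ix_i$. No editable state is revisited, yet every deployable policy has return zero.

These mechanisms produce the two terms of our bound.

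### 1.2 Related work

The closest work is [1], which adapts pipage rounding [2]. We use its model and, for our curvature bound, its exchange potential. It also gives candidate-specific and trajectory bounds, which measure curvature on an individual instance. Dependent rounding with near-independence on small sets is studied in [3]. Here even fully independent rounding can lose return, because $J$ is not multi-affine.

The performance-difference identity [4] and monotonicity in a single row [5] are standard. Representations of values as ratios of determinants appear in stochastic games [6] and in the geometry of memoryless policies [7]. Determinant weights and their derandomization come from volume sampling [8, 9].

Our comparison of two laws uses the square-root dependence on query count known for decision trees [10], with an entropy argument in the style of [11]. The main new step is a sign property of the return's numerator at local optima.

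### 1.3 Contributions

**The sharp curvature bound.** We replace (1) by $k(d-k)\beta/(4d)$ and prove that this coefficient is optimal. The bound is never larger than (1), and it answers the dimension-constant question of [1].

**Dimension-free rounding.** We round with loss $O(\sigma H^{3/2}+H^2/k)$. A simpler procedure has explicit constants and a certificate that can be computed before rounding.

**Matching lower bounds.** For $\gamma\ge1/2$, the dependence on $\sigma$, $H$ and $k$ is simultaneously optimal, with no logarithmic gap.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. Write $t_+=\max\{t,0\}$ and $[v]=\operatorname{diag}(v)$. The point $z^{i\to b}$ is $z$ with coordinate $i$ set to $b$. For $z\in[0,1]^d$, let

$$F(z)=\{i:0<z_i<1\},\qquad w_i(z)=z_i(1-z_i),\qquad \Phi(z)=\sum_iw_i(z).$$

We omit the argument $z$ when it is clear.

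### 2.1 Problem setting and assumptions

There are $S$ states, an initial law $\mu$, a discount $\gamma\in(0,1)$ and an integer budget $1\le k\le d$. Transitions and rewards are

$$P(z)=P^0+\sum_{i\le d}z_ie_id_i^\top,\qquad r(z)=r^0+\sum_{i\le d}z_i\Delta r_i\,e_i .$$

Set $R=(I-\gamma P)^{-1}$, $V=Rr$ and $J=\mu^\top V$. Throughout,

$$H=\frac1{1-\gamma},\qquad \Lambda=\frac{H^2}{k}.$$

**Assumption 2.1.** Every action has a stochastic transition row and a reward in $[0,1]$. Arithmetic and comparisons are exact, and running times count these operations.

The reward range is a normalization: all losses scale with its length.

### 2.2 Identities and rounding quantities

Let $q_i=\mu^\top Re_i$, $a_i=\Delta r_i+\gamma d_i^\top V$ and $B_{ij}=\gamma d_i^\top Re_j$. Since $a_i$ is a difference of two action values in $[0,H]$,

$$q\ge0,\qquad\|q\|_1\le H,\qquad\|a\|_\infty\le H,\qquad\|B\|_{\infty\to\infty}\le2H.\tag{3}$$

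The performance-difference, Woodbury and determinant identities give

$$J(z+v)-J(z)=\sum_iq_i(z+v)\,v_i\,a_i(z)=q^\top(I-[v]B)^{-1}[v]a,\qquad \frac{D(z+v)}{D(z)}=\det(I-[v]B).\tag{4}$$

Here $D=\det(I-\gamma P)>0$, and quantities without an argument are evaluated at $z$. In particular, $J$ is $H^2$-Lipschitz in the supremum norm.

The variable $z_i$ occurs only in row $i$. Hence $D$ and $N=DJ$ are multi-affine, the latter being a bordered determinant. Also, $DR_{ii}$ and $Dq_i$ are combinations of cofactors of row $i$, so they do not depend on $z_i$. As $1\le R_{ii}\le H$, it follows that

$$q_i(z^{i\to0})\le Hq_i(z).\tag{5}$$

**Definition 2.2.** The *exchange curvature* and the *revisit sensitivity* are

$$\beta=\max_{i<j,\ z}\big(-(e_i-e_j)^\top\nabla^2J(z)(e_i-e_j)\big)_+,$$

$$\sigma=\max_{i,\ z}\left|\log\frac{R_{ii}(z^{i\to0})}{R_{ii}(z^{i\to1})}\right|=\max_{i,\ z}\left|\log\frac{D(z^{i\to1})}{D(z^{i\to0})}\right|,$$

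where $z$ ranges over the cube and $\beta=0$ if $d=1$.

Always $\sigma\le\log H$, and $\sigma=0$ if no editable state can be revisited. The Bellman envelopes $\underline h_i\le Re_i\le\overline h_i$ of [1] give the computable bound $\sigma\le\max_i\log(\overline h_i(i)/\underline h_i(i))$.

## 3 Determinantal bounds for rounding

Lemma 3.1 bounds the cost of restoring the budget, and Lemma 3.2 bounds the cost of changing a sampling law. Proposition 3.3 supplies a computable certificate. Theorem 3.4 combines them.

### 3.1 Budget moves and changes of law

**Lemma 3.1 (Sweeping and trimming).** The following operations create no new fractional coordinate.

1. Any $z\in\mathcal C_k$ can be *swept*, without loss, to a point of $\mathcal C_k$ that is binary or has sum $k$.
2. Any $z\in[0,1]^d$ with $|z|>k$ can be *trimmed*, by zeroing coordinates, to $z'$ with $k-1<|z'|\le k$ and $J(z')\ge J(z)-\Lambda(|z|-|z'|)$.

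*Proof.* While $|z|<k$ and some $z_i$ is fractional, set $z_i=0$ if $a_i(z)\le0$. Otherwise raise $z_i$ until $z_i=1$ or $|z|=k$. By (4), neither move lowers $J$. There are at most $d$ moves.

If $|z|>k$, more than $k$ coordinates are positive, so one of them has $q_i(z)\le H/k$. Zeroing it costs $z_iq_i(z)a_i(z^{i\to0})\le\Lambda z_i$. Repeat until the budget holds. ∎

Given $z$, let $Y$ have independent Bernoulli$(z_i)$ coordinates and put $X=|Y|-k$. For a weight $u\ge0$, write $\mathbb E_uf=\mathbb E[u(Y)f(Y)]/\mathbb Eu(Y)$. Checking monomials shows that every multi-affine $f$ satisfies

$$\mathbb E[f(Y)\xi^{|Y|}]=f(z^\xi)\,\mathbb E\xi^{|Y|},\qquad z_i^\xi=\frac{\xi z_i}{1-z_i+\xi z_i},\tag{6}$$

for any complex $\xi$ for which the denominators are nonzero. Applying this to $N$ and $D$ with $\xi=1$ gives $\mathbb E_DJ=J(z)$.

**Lemma 3.2 (Comparison).**

1. Suppose $z,z'$ have the same fractional support, agree outside it, and have log-odds differing by at most $\ell$ on it. Then $|J(z)-J(z')|\le\ell H^{3/2}/4$.
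2. For $u>0$, let $\ell_u(y)=\max_{i\in F}|\log u(y^{i\to1})-\log u(y^{i\to0})|$. Then
$$|\mathbb E_uJ-\mathbb EJ(Y)|\le\tfrac14H^{3/2}(\mathbb E_u\ell_u^2)^{1/2}.$$

*Proof.* Stop the process after an independent geometric number $T\ge1$ of decisions, with mean $H$. The return is $H$ times the expected last reward.

The relative entropy between Bernoulli laws whose log-odds differ by $\ell$ is at most $\ell^2/8$, because $(\log(1+e^t))''\le1/4$. In part 1, given $T$, the chain rule bounds the relative entropy of the two trajectory laws by $T\ell^2/8$. Pinsker's and Jensen's inequalities finish this part.

For part 2, condition on $T$, the initial state and the random numbers driving the transitions. These are independent of $Y$. The run is now a decision tree reading at most $T$ distinct coordinates of $Y$, and its leaf determines the last reward.

Reaching a node that reads $Y_i$ is an event determined by $Y_{-i}$. Under the weighted law, the log-odds of $Y_i$ given $Y_{-i}$ differ from those of $z_i$ by at most $\ell_u(Y)$. By convexity of relative entropy, this node contributes at most $\mathbb E_u[\mathbf 1_{\rm node}\,\ell_u^2]/8$ to the chain rule. The leaf laws therefore have relative entropy at most $T\,\mathbb E_u\ell_u^2/8$. Conclude as before. ∎

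### 3.2 A determinantal certificate

For each attainable value $s$ of $|Y|$, define

$$\bar J_s(z)=\frac{\mathbb E[N(Y);\,|Y|=s]}{\mathbb E[D(Y);\,|Y|=s]},\qquad \mathcal L(z)=\max_s\{\bar J_s(z)-\Lambda(s-k)_+\}.$$

**Proposition 3.3 (Determinantal rounding).** In $O(d^2S^3)$ operations one can compute $\mathcal L(z)$ and find $y\in\mathcal C_k^{\rm bin}$ with $J(y)\ge\mathcal L(z)$. Moreover, for every weight $u=D(Y)\kappa(X)$ with $\kappa\ge0$ and $\mathbb Eu>0$,

$$\mathcal L(z)\ge\mathbb E_uJ-\Lambda\,\mathbb E_uX_+.\tag{7}$$

*Proof.* Evaluate (6) for $N$ and $D$ at $d+1$ positive values of $\xi$ and interpolate. This gives all the $\bar J_s$.

Fix a maximizing $s$. Conditioning on a fractional coordinate $Y_i$ expresses $\bar J_s(z)$ as a convex combination of $\bar J_s(z^{i\to0})$ and $\bar J_s(z^{i\to1})$, omitting an impossible branch. Choose the better branch and continue. The result is a binary vector of size $s$ with return at least $\bar J_s(z)$. Trim it if $s>k$.

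Finally, the right side of (7) is an average of the quantities maximized in $\mathcal L(z)$. ∎

At the continuous optimum of Peng's example, $\bar J_k$ equals the binary optimum. Thus $J-\mathcal L$ equals the gap at every discount. The pre-rounding bounds of [1] exceed it by a factor of at least $(2-\gamma)H^2/2$.

### 3.3 Rounding guarantees

**Theorem 3.4 (Main theorem).** Under Assumption 2.1, for every $x\in\mathcal C_k$, each procedure below deterministically returns $y\in\mathcal C_k^{\rm bin}$ with the stated guarantee.

**(a)** Sweeping followed by pairwise exchanges gives
$$J(x)-J(y)\le\frac{k(d-k)}{4d}\,\beta .$$

**(b)** Determinantal rounding gives
$$J(x)-J(y)\le J(x)-\mathcal L(x)\le\frac{\sigma H^{3/2}}4+\frac{H^2\sqrt{\Phi(x)}}{2k}\le\frac{\sigma H^{3/2}}4+\frac{H^2}{2\sqrt k}.$$

**(c)** Local ascent followed by determinantal rounding gives
$$J(x)-J(y)\le C\Big(\sigma H^{3/2}+\frac{H^2}{k}\Big).$$

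The last bound in each part also bounds $\operatorname{Gap}$.

Appendix A contains the proof. The factor $\sqrt\Phi$ in (b) pays for fluctuations of $|Y|$. To remove it, we show that at a local optimum the polynomial $D(z+v)\{J(z+v)-J(z)\}$ has essentially nonnegative coefficients. Its values at real policies then control its values at complex points. Fourier inversion converts this into a bound on the cost of confining $|Y|$ near $k$.

### 3.4 Computation and larger action sets

None of the procedures needs to know $\beta$ or $\sigma$. Part (a) uses at most $3d$ policy evaluations, and (b) uses $O(d^2S^3)$ operations. Part (c) is polynomial in $S$ and $H$. Its degree and its constant $C$ are large, so (a) and (b) are the versions suited to numerical certification.

The theorem also covers several proposals per row, when the budget counts total probability placed on proposals. First move each row's proposal mass to its proposal of largest action value under the candidate. This is a policy-improvement step and preserves the budget. Then apply the theorem with the parameters of the resulting two-action model.

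## 4 Sharpness in dimension, budget and horizon

Weak self-loops show that the coefficient in Theorem 3.4(a) cannot be lowered, even if a slope term is allowed.

**Proposition 4.1 (Best dimension constant).** Fix $1\le k<d$ and $\gamma\in(0,1)$. The least $\alpha$ for which $\operatorname{Gap}\le\tau+\alpha\beta$ holds on all instances with these parameters is $k(d-k)/(4d)$.

*Proof.* Theorem 3.4(a) shows that this value suffices. In family (2), $J$ is increasing, so $\tau=0$. The maximum of $-\chi''$ is $2\theta/(1-\theta)^2$, so $\beta=4\gamma H\theta/(d(1-\theta)^2)$. The binary optimum is $\gamma Hk/d$. Comparing it with $x_i\equiv k/d$ gives

$$\operatorname{Gap}\ge\gamma H\theta\,\frac{k(d-k)}{d^2}=(1-\theta)^2\,\frac{k(d-k)}{4d}\,\beta.\tag{8}$$

Let $\theta\downarrow0$. ∎

**Theorem 4.2 (Worst-case gap).** Let $\gamma\ge1/2$, $k\ge1$ and $s\ge0$. Over all instances satisfying Assumption 2.1 with this discount and budget and with $\sigma\le s$,

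$$c\min\Big\{H,\ sH^{3/2}+\frac{H^2}k\Big\}\le\sup\operatorname{Gap}\le C\min\Big\{H,\ sH^{3/2}+\frac{H^2}k\Big\}.$$

The upper bound follows from Theorem 3.4(c) and $0\le J\le H$. Appendix B proves the lower bound. Parallel paths supply the budget term. A birth–death ladder with about $\sqrt H$ levels supplies the revisit term by compounding a small gain at each level.

Consequently, the worst-case gap is $o(H)$ exactly when $k/H\to\infty$ and $s\sqrt H\to0$.

## 5 Conclusion

The best curvature coefficient for sparse deployment is $k(d-k)/(4d)$, and no slope term is needed. With bounded rewards, revisit sensitivity, horizon and budget determine the worst-case loss up to absolute constants.

**Scope and extensions.** The results concern a known finite model and exact arithmetic. On a particular instance, parts (b) and (c) need not be smaller than a curvature bound. One can run several procedures and keep the best output. A fast algorithm for (c), its bit complexity, and the optimal constants in Theorem 4.2 remain open.

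## Appendix A. Proof of Theorem 3.4

We use three published facts about independent Bernoulli variables.

- **Harris [12].** Two coordinatewise nonincreasing functions have nonnegative covariance.
- **Darroch [13].** If the sum has an integer mean, that mean is a most likely value.
- **Efron and Strassen [14, 15].** The laws conditioned on consecutive attainable sums are stochastically ordered. They can therefore be coupled to differ in exactly one coordinate.

### A.1 Parts (a) and (b)

For (a), sweep $x$ to $z$. If $z$ is binary, there is no loss. Otherwise $|z|=k$, and we follow the exchange argument of [1].

There are at least two fractional coordinates $i,j$. On the maximal segment in direction $e_i-e_j$, the function $J-\beta\Phi/4$ is convex. The endpoints differ by swapping coordinates $i$ and $j$, so they have equal $\Phi$. Moving to the endpoint of larger return thus does not lower $J-\beta\Phi/4$, and it makes a coordinate integral. The total loss is at most $\beta\Phi(z)/4$. Cauchy–Schwarz gives $\Phi(z)\le k-k^2/d$.

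For (b), take $z=x$ and use $u_0=D(Y)e^{-\sigma X}$ in (7). By (6) and Lemma 3.2(1), with $\xi=e^{-\sigma}$,

$$\mathbb E_{u_0}J=J(z^{\xi})\ge J(z)-\sigma H^{3/2}/4 .$$

The definition of $\sigma$ makes $u_0$ nonincreasing. Since $\mathbb EX\le0$, Harris's inequality gives

$$\mathbb E_{u_0}X_+\le\mathbb EX_+\le\mathbb E(X-\mathbb EX)_+\le\sqrt\Phi/2 .$$

Finally, $\Phi\le k$. ∎

### A.2 Local ascent

Put $\varepsilon=(3dH)^{-4}$. In this subsection and the next, restrict vectors and matrices to $F$. Let $g=[q]a$ be the gradient and let $M=[q]B[a]$.

Call a nonbinary point $z$ with $|z|=k$ *settled* if the following hold.

- **(S1)** $\varepsilon\le z_i\le1-\varepsilon$ and $g_i\ge\varepsilon$ for all $i\in F$.
- **(S2)** $|g_i-g_j|\le\varepsilon^4$ on $F$, and $v^\top Mv\le\varepsilon^4\|v\|_2^2$ whenever $\sum_i v_i=0$.
- **(S3)** $J(z+tw)\le J(z)+\Lambda(t\Phi+2)$ for $t\in\{0,\frac1{2d},\frac2{2d},\dots,\frac12\}$.

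**Lemma A.1.** From $x\in\mathcal C_k$, one can reach a feasible binary or settled point $z$ with $J(z)\ge J(x)-\Lambda$, using $\operatorname{poly}(S,H)$ operations.

*Proof.* Sweep, and stop if the point is binary or settled. Otherwise repair the first failed condition as follows, and repeat.

*Failure of (S1).* If $z_i$ is within $\varepsilon$ of an integer, move it toward that integer by exchanging mass with another fractional coordinate. Stop when either is integral. This loses at most $H^2\varepsilon$. If instead $g_i<\varepsilon$, zero coordinate $i$. By (4) and (5), the loss is $z_iq_i(z^{i\to0})a_i(z)\le H\varepsilon$.

*Failure of (S2).* There is a sum-zero $v$ with $\|v\|_\infty=1$ such that either $g^\top v>\varepsilon^4$, or $g^\top v\ge0$ and $v^\top Mv>\varepsilon^4$. In the second case, $v$ is found by symmetric Gaussian elimination of the quadratic form. Move to $z+\varepsilon^5v$, which is feasible by (S1).

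Expand (4) in a Neumann series. Its first two terms are $\varepsilon^5g^\top v$ and $\varepsilon^{10}v^\top Mv$. By (3), the term of order $j$ has modulus at most $H(2H\varepsilon^5)^j$. The gain in the two cases is therefore at least

$$\varepsilon^9-8H^3\varepsilon^{10}\qquad\text{or}\qquad\varepsilon^{14}-16H^4\varepsilon^{15}.$$

Both exceed $\varepsilon^{14}/2$.

*Failure of (S3).* Move to the violating point $z+tw$ and trim. Trimming costs at most $\Lambda(t\Phi+1)$, so the net gain is at least $\Lambda\ge\varepsilon^{14}$.

No step enlarges $F$, and each repair of (S1) shrinks it. Those repairs number at most $d$ and lose at most $dH^2\varepsilon\le\min\{1,\Lambda\}$ in total. Since $0\le J\le H$, there are $O(H\varepsilon^{-14})$ other repairs. ∎

### A.3 Coefficients at a settled point

For $v\in\mathbb R^F$ and $W\subseteq F$, write $v_W=\prod_{i\in W}v_i$. Define the multi-affine polynomial

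$$p(v)=\frac{D(z+v)}{D(z)}\{J(z+v)-J(z)\}=\sum_{W\ne\emptyset}c_Wv_W .$$

Its linear part is $g^\top v$.

**Lemma A.2.** If $z$ is settled, then $\sum_W|c_W|v_W\le2p(v)$ for all $v\in[0,1]^F$.

*Proof.* Let $\lambda=\min_Fg_i\ge\varepsilon$ and suppose $0\ne v\perp g$. By (S2),

$$\lambda|\mathbf 1^\top v|=|(g-\lambda\mathbf 1)^\top v|\le\varepsilon^4\sqrt{|F|}\,\|v\|_2 .$$

The projection of $v$ on $\mathbf 1$ thus has norm at most $\varepsilon^3\|v\|_2$. Also $\|M\|_2\le\sum_{ij}|M_{ij}|\le2H^3$. Applying (S2) to the sum-zero component of $v$ gives

$$v^\top Mv\le(\varepsilon^4+4H^3\varepsilon^3)\|v\|_2^2<\varepsilon^2\|v\|_2^2\le\varepsilon\,v^\top[g]v .$$

So the quadratic form of $\varepsilon[g]-M$ is positive definite on $g^\perp$. Put $L_s=s\,aq^\top-B+\varepsilon I$. For all large $s$, the matrix

$$[q]L_s[a]=s\,gg^\top-M+\varepsilon[g]$$

has positive definite symmetric part, and hence positive principal minors. By (S1), $q$ and $a$ are positive, so $L_s$ also has positive principal minors. The minor indexed by $W$ is affine in $s$, because $aq^\top$ has rank one. Its slope $c'_W$ must therefore be nonnegative.

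By (4) and the matrix determinant lemma,

$$\det(I-[v]B)+s\,p(v)=\det(I-\varepsilon[v]+[v]L_s).$$

Expand the right side in principal minors and compare coefficients of $s$:

$$p(v)=\sum_Wc'_Wv_W\prod_{i\in F\setminus W}(1-\varepsilon v_i).$$

For $v\in[0,1]^F$, it follows that

$$\sum_W|c_W|v_W\le\sum_Wc'_Wv_W\prod_{i\in F\setminus W}(1+\varepsilon v_i)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^dp(v)\le2p(v).\qquad∎$$

### A.4 Part (c)

Put $\mathcal E=\sigma H^{3/2}+\Lambda$. By Lemma A.1 and Proposition 3.3, it suffices to prove

$$J(z)-\mathcal L(z)\le C\mathcal E$$

at a settled point. There $X$ has mean zero and variance $\Phi$. Part (b) handles $\Phi\le1$, so assume $\Phi>1$.

**Case 1: $\sigma^2\Phi>1$.** Define $h(s)=(1-s)^2$ for $s\le0$ and $h(s)=(1+s)^{-2}$ for $s\ge0$. This function is nonincreasing. On the integers it satisfies

$$|\log h(s\pm1)-\log h(s)|\le\frac4{1+|s|},\qquad h(s)\le(1+|s|)^2,\qquad s_+h(s)\le\frac14 .$$

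We have $\mathbb EX^4\le3\Phi^2+\Phi\le4\Phi^2$, so Hölder's inequality gives $(\mathbb E|X|)^2\ge\Phi/4$. With $u_0$ as in A.1, Harris's inequality yields

$$\mathbb E_{u_0}h(X)\ge\mathbb Eh(X)\ge\big(\mathbb E(-X)_+\big)^2\ge\Phi/16 .$$

For $u=u_0h(X)$, we obtain $\mathbb E_uX_+\le4$ and $\mathbb E_u(1+|X|)^{-2}\le16/\Phi$. Since $\ell_u\le2\sigma+4/(1+|X|)$,

$$(\mathbb E_u\ell_u^2)^{1/2}\le2\sigma+16/\sqrt\Phi\le18\sigma .$$

Apply Lemma 3.2(2) to $u$ and to $D$, using $\mathbb E_DJ=J(z)$ and $\ell_D\le\sigma$. Then (7) gives

$$J(z)-\mathcal L(z)\le\tfrac{19}4\sigma H^{3/2}+4\Lambda .$$

**Case 2: $\sigma^2\Phi\le1$.** In particular, $\sigma\le1$. Let $\Theta$ be a sum of four independent uniform variables on $[-\frac1{16},\frac1{16}]$, and put

$$K(s)=\mathbb Ee^{\mathrm is\Theta}=\Big(\frac{\sin(s/16)}{s/16}\Big)^4 .$$

Then $|\Theta|\le1/4$, and its density is at most 8. Also $K\ge0$, $K(0)=1$ and $\sum_{s\in\mathbb Z}(1+|s|)K(s)\le C$.

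Write $\delta=D(Y)/D(z)$, so $\mathbb E\delta=1$. By (7),

$$J(z)-\mathcal L(z)\le\frac{|\mathbb E[K(X)p(Y-z)]|+\Lambda\,\mathbb E[\delta K(X)X_+]}{\mathbb E[\delta K(X)]}.\tag{9}$$

*Step 1: point probabilities.* The identity $|1-z_j+z_je^{\mathrm i\theta}|^2=1-2w_j(1-\cos\theta)$ gives

$$|\mathbb Ee^{\mathrm i\theta X}|\le e^{-\Phi\theta^2/5}\qquad(|\theta|\le\pi).\tag{10}$$

Fourier inversion gives $\Pr(X=s)\le C/\sqrt\Phi$. Darroch's theorem and Chebyshev's inequality give $\Pr(X=0)\ge c/\sqrt\Phi$.

The inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\sigma X}\le e^{\sigma^2\Phi}\le e$. Weighting by $e^{\sigma X}$ produces another Bernoulli product law, whose sum has variance at least $e^{-\sigma}\Phi$. Applying the Fourier bound to that law gives

$$e^{\sigma s}\Pr(X=s)\le C/\sqrt\Phi .$$

*Step 2: the denominator and the excess.* Let $\delta_s=\mathbb E[\delta\mid X=s]$. The Efron–Strassen coupling gives $\delta_s\le e^{\sigma|s|}\delta_0$. Hence $1\le\delta_0\mathbb Ee^{\sigma|X|}\le2e\,\delta_0$. By Step 1,

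$$\mathbb E[\delta K(X)]\ge\frac{c\,\delta_0}{\sqrt\Phi},\qquad \mathbb E[\delta K(X)X_+]\le\frac{C\delta_0}{\sqrt\Phi}.$$

The second term in (9) is thus at most $C\Lambda$, and the denominator is at least $c/\sqrt\Phi$. It remains to prove

$$|\mathbb E[K(X)p(Y-z)]|\le C\mathcal E/\sqrt\Phi.\tag{11}$$

*Step 3: growth along real policies.* Set

$$t_0=\frac1{2+2\sigma\Phi},\qquad\Gamma=\min\{13\Lambda\Phi,\ H^{3/2}/2\}.$$

Then $t_0\Phi\ge1/4$ and $\Gamma/t_0\le26\,\Phi\mathcal E$.

Let $t\in[t_0,1/2]$. Condition (S3) at the nearest lower grid point, together with the Lipschitz bound, gives

$$J(z+tw)-J(z)\le\Lambda(t\Phi+3)\le13\Lambda\Phi t.$$

The log-odds of $z_i+tw_i$ and $z_i$ differ by $\log\frac{1+t(1-z_i)}{1-tz_i}\le2t$. Lemma 3.2(1) therefore bounds the same difference of returns by $tH^{3/2}/2$.

Multi-affinity of $D$ gives $|\partial_i\log D|\le e^\sigma-1\le2\sigma$. Combining these estimates with Lemma A.2,

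$$\sum_W|c_W|w_Wt^{|W|}\le2t\,\Gamma e^{2\sigma\Phi t}\qquad(t_0\le t\le1/2).\tag{12}$$

Let $\bar p(t)$ be the part of this sum with $|W|\ge2$. For $t\le t_0$, use $\bar p(t)\le(t/t_0)^2\bar p(t_0)$ and $2\sigma\Phi t_0\le1$. For $t\ge t_0$, use $t\le t^2/t_0$. Since $\sigma\Phi\le\sqrt\Phi$, both give

$$\bar p(t)\le C\mathcal E\,\Phi t^2e^{2\sqrt\Phi\,t}\qquad(0\le t\le1/2).\tag{13}$$

*Step 4: the linear part.* Taking $t=t_0$ in (12) and keeping only linear terms gives $\lambda=\min_Fg_i\le C\Lambda$. By (S2),

$$|g^\top(Y-z)|\le\lambda|X|+d\varepsilon^4\le C\Lambda(1+|X|).$$

By Step 1, the linear part contributes at most $C\Lambda/\sqrt\Phi$ to (11).

*Step 5: the remaining part.* Put $p_2(v)=p(v)-g^\top v$. For $\xi=e^{\mathrm i\theta}$ with $|\theta|\le1/4$,

$$|z_j^\xi-z_j|=\frac{w_j|\xi-1|}{|1+z_j(\xi-1)|}\le2|\theta|w_j .$$

Equations (6) and (10) give

$$|\mathbb E[e^{\mathrm i\theta X}p_2(Y-z)]|\le e^{-\Phi\theta^2/5}\,\bar p(2|\theta|).$$

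Average over $\Theta$ and use (13):

$$|\mathbb E[K(X)p_2(Y-z)]|\le C\mathcal E\Phi\int_{\mathbb R}\theta^2e^{4\sqrt\Phi|\theta|-\Phi\theta^2/5}\,d\theta\le\frac{C\mathcal E}{\sqrt\Phi}.$$

This proves (11) and the theorem. ∎

## Appendix B. Proof of Theorem 4.2

Here $H\ge2$. Every construction uses the goal and sink of Section 1.1, with zero rewards outside the goal.

### B.1 Parallel paths

Let $\ell=\min\{k+1,\lfloor H\rfloor\}\ge2$. Divide $d=k+1$ editable states into $\lfloor d/\ell\rfloor$ paths of lengths $\ell_j\in[\ell,2\ell)$. Proposals advance toward the goal and baselines lead to the sink, so $\sigma=0$. Start at the head of path $j$ with probability proportional to $\gamma^{-\ell_j}$. Since $\gamma^H\ge1/4$,

$$J(x)=\omega\sum_j\prod_{i\in\text{path }j}x_i,\qquad\omega=\frac{H}{\sum_j\gamma^{-\ell_j}}\ge\frac{H\ell}{16(k+1)} .$$

Every deployable policy loses the whole contribution of some path. A continuous policy can use $1-1/\ell_j$ on one path and one elsewhere. It retains at least a quarter of that path's contribution. Hence

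$$\operatorname{Gap}\ge\omega/4\ge c\min\{H,H^2/k\}.\tag{14}$$

### B.2 The ladder

Let $H\ge H_0$, a sufficiently large absolute constant. Put $\zeta=\sqrt{2/H}$ and $n=\lfloor1/\zeta\rfloor$. Suppose $0<\theta\le1/n$ and $k\ge n/\theta$. We construct an instance with

$$\sigma\le4\theta,\qquad\operatorname{Gap}\ge c\,\theta H^{3/2}.\tag{15}$$

**Construction.** Let $m=2\lfloor k/n\rfloor$. Then $m\ge1/\theta\ge n$ and $n/2\le k/m\le n/2+1$.

Levels $1,\dots,n$ each contain $m$ editable states. Levels $0$ and $n+1$ are single uneditable states, and level $n+2$ is the goal. The process starts at level 0.

We specify entries of $\gamma P$, called weights. A *move with rates $(\alpha,\alpha')$* puts weight $\alpha$ on the next level, $\alpha'$ on the previous level, and $1-\zeta^2-\alpha-\alpha'$ on the current level. Each weight is spread uniformly within its level.

- Level 0 has rates $(\zeta,0)$, and level $n+1$ has rates $(\zeta,\frac14)$.
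- A proposal has rates $(\frac38,\frac14)$.
- A baseline puts weight $\theta$ on its own state and adds $1-\theta$ times the move with rates $(\frac18,\frac14)$.

Each row has total weight at most $1-\zeta^2/2=\gamma$. The remaining probability goes to the sink.

**Return.** At an editable state, solving for the extra self-loop in the Bellman equation leaves the two moves with coefficients $\chi(x_i)$ and $1-\chi(x_i)$, where $\chi$ is defined in (2). Let $t_j$ be the average of $\chi(x_i)$ over level $j$, and put $\pi_j=\frac12+t_j$. The level averages $\bar V_j$ obey birth–death equations with rates $(\pi_j/4,1/4)$.

With $u_j=\bar V_j/\bar V_0$ and $\Delta_j=u_{j+1}-u_j$, these equations are

$$u_0=1,\qquad\Delta_0=\zeta,\qquad\Delta_j=\frac{\Delta_{j-1}+4\zeta^2u_j}{\pi_j}\quad(1\le j\le n),\qquad\Delta_{n+1}=\frac{\Delta_n}{4\zeta}+\zeta u_{n+1}.$$

Thus $J=H/U$, where $U=u_{n+2}$. The recursion shows that $U$ is multi-affine in the variables $1/\pi_j$, with nonnegative coefficients. The coefficient of $\Pi=\prod_j\pi_j^{-1}$ is at least $1/4$.

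**Revisit sensitivity.** Remove the two absorbing states from $I-\gamma P$, and divide editable row $i$ by $1-\theta(1-x_i)$. The result has the form $I-A_1A_2$, where $A_2$ averages over levels. Its determinant equals $\det(I-A_2A_1)$, the determinant of the tridiagonal level equations.

By Cramer's rule, $J$ is $H$ times the product of the upward rates, divided by this determinant. Up to a factor independent of $x$, therefore,

$$D(x)=\prod_i\big(1-\theta(1-x_i)\big)\cdot U\prod_j\pi_j .$$

The polynomial $U\prod_j\pi_j$ is multi-affine in the $\pi_j$ with nonnegative coefficients. One edit raises one $\pi_j\ge1/2$ by $1/m$. Hence

$$\sigma\le-\log(1-\theta)+\log(1+2/m)\le4\theta .$$

**Binary optima.** Editing half of each level is feasible and gives $\pi_j\equiv1$. For this policy, $E_j=u_{j+1}+\Delta_j/\zeta$ satisfies $E_0\le3$ and $E_j\le(1+8\zeta)E_{j-1}$ for $1\le j\le n$. Thus $U\le2E_n\le U_0:=6e^8$.

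Now take a binary optimum, with edited fractions $t_j$. It has $\Pi/4\le U\le U_0$ and $\sum_j(t_j-\frac12)\le1$. The inequality $\log(1+t)\le t-t^2/3$ for $|t|\le1/2$ gives

$$\log\Pi\ge-1+\tfrac13\sum_j(t_j-\tfrac12)^2 .$$

It follows that $\Pi\ge1/e$ and that $\sum_j(t_j-\frac12)^2$ is bounded by an absolute constant. For large enough $H_0$, we conclude that $\sum_jt_j(1-t_j)\ge n/8$.

**Continuous improvement.** Set $x_i=t_j$ throughout level $j$. This uses the same budget and raises $\pi_j$ by at least $\theta t_j(1-t_j)$, by (2). All values of $\pi_j$ remain at most $3/2$, so the new product satisfies $\Pi'\le\Pi e^{-\theta n/12}$.

No monomial of $U$ increases. Since $\theta n\le1$,

$$U-U'\ge\frac{1-e^{-\theta n/12}}{4e}\ge c\,\theta n .$$

Therefore $\operatorname{Gap}\ge H(U-U')/U_0^2\ge c\,\theta H^{3/2}$, which proves (15).

### B.3 Combining the families

In view of (14), it suffices to obtain a gap of at least $c\min\{H,sH^{3/2}\}$ with $\sigma\le s$, for each $s>0$.

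If $H<H_0$, use family (2) with $d=2k$ and $\theta=\min\{s,1\}/2\le\gamma$. It has $\sigma=-\log(1-\theta)\le s$, and (8) gives the required gap.

If $H\ge H_0$, take $\theta=\min\{s/4,1/n\}$, so that $\theta H^{3/2}\ge c\min\{H,sH^{3/2}\}$. When $k\ge n/\theta$, use (15). When $k<n/\theta$, both $H^2/k$ and $H$ are at least $c\,\theta H^{3/2}$, so (14) suffices. ∎
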